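\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bM}{\bm{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bin}{\operatorname{bin}}

\title{The price of acting locally: Recovering sparse in levels signals with unknown local sparsities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative hard thresholding in levels recovers sparse in levels signals under a restricted isometry condition that is independent of the number $r$ of levels, but it must be given the $r$ local sparsities. We determine the cost of not knowing them. From the measurements alone, one can compute a list of $\min\{1/\varepsilon,\log N\}^{O(r)}$ vectors that contains an approximation of relative accuracy $\varepsilon$ to a signal of length $N$. For wavelet levels this bound is optimal up to the constant in the exponent. Under the randomized exponential time hypothesis so is the running time, which reaches $N^{\Theta(\log\log N)}$, even when the solution is unique. We then show that a few generic measurements remove the obstruction. Given $O(r\log N)$ held-out Gaussian measurements per iteration, a variant of the algorithm tunes its threshold separately in each level and runs in polynomial time. It attains the error bound of the informed algorithm, up to constants, simultaneously for all local sparsities at which the restricted isometry constant is below an absolute threshold. Order $r$ additional measurements are necessary.
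\end{abstract}

\section{Introduction}

A vector is \textit{sparse in levels} if its indices are divided into $r$ consecutive ranges and it has at most $s_k$ nonzero entries in the $k$th range. This model describes the wavelet coefficients of images, and it explains the success of multilevel Fourier sampling \cite{AHPR,BH}. The matrices that arise there typically fail the classical restricted isometry property. They satisfy instead a \textit{Restricted Isometry Property in Levels} (RIPL), whose order is a vector $\bs=(s_1,\ldots,s_r)$ \cite{BH,LA}.

Adcock, Brugiapaglia and King-Roskamp \cite{ABK} proved that the RIPL suffices for efficient recovery, under a bound on the isometry constant that depends on neither $r$ nor $\bs$. Their algorithms, Iterative Hard Thresholding in Levels (IHTL) and CoSaMP in Levels, take $\bs$ as an input. In this paper we ask: \textit{does the RIPL still suffice if the decoder is not told at which order it holds?}

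\subsection{Motivations}

In imaging, the levels are fixed by the wavelet basis, whereas the local sparsities depend on the unknown image. With a single level this causes little trouble. Basis pursuit needs no sparsity parameter, and a greedy method can try the values $1,2,4,\ldots$ in turn \cite{NT}.

Neither remedy extends well to $r$ levels. Unweighted basis pursuit requires an isometry constant that deteriorates with the ratios of the local sparsities \cite{BH}. The weights that repair this are proportional to $1/\sqrt{s_k}$ \cite{TG,ABK}, so they depend on the unknown quantities. A search over a geometric grid takes about $(\log N)^r$ runs. For wavelets, where $r=\log_2N$, this is $N^{\Theta(\log\log N)}$. Nor is there a safe largest choice of $\bs$, since a matrix can have the RIPL at many incomparable orders. It is therefore unclear whether polynomial-time recovery is a consequence of the RIPL, or of the RIPL together with advice about the signal.

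\subsection{Contributions}

We show that the advice is needed, and that a small number of generic measurements can replace it.

Theorem~\ref{thm:valid} concerns a new algorithm, \textit{Validated IHTL} (VIHTL). It receives no sparsities, weights or noise bound. In each iteration it uses $O(r\log N)$ held-out Gaussian measurements to choose a threshold in each level. It converges linearly and satisfies the error bounds of IHTL, up to constants, for every $\bs$ with $\delta_{8\bs,\bM}\le1/20$. Theorem~\ref{thm:budget} makes the total number of held-out measurements independent of the accuracy.

Theorems~\ref{thm:list}, \ref{thm:listlower} and \ref{thm:hard} describe what is possible without additional measurements. A list of $\min\{1/\varepsilon,\log N\}^{O(r)}$ candidates suffices for relative accuracy $\varepsilon$. For fixed $\varepsilon$ this improves on the grid search, and it is polynomial for wavelet levels. For these levels no essentially shorter list exists. Moreover, assuming the randomized exponential time hypothesis, accuracy $1/\log_2N$ requires time $N^{\Omega(\log\log N)}$ even when only one solution is compatible with the RIPL.

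\subsection{Previous work}

IHTL was introduced in \cite{ABK19} and analyzed in \cite{ABK}. It is an instance of model-based compressed sensing \cite{BCDH}, where the model is given to the decoder. Level weights have been adapted to the data by Ahmad and Schniter \cite{AS} and by Ma and M\"arz \cite{MM}, with good numerical results. We know of no recovery guarantee for these methods under the RIPL.

Held-out measurements were brought into compressed sensing by Boufounos, Duarte and Baraniuk \cite{BDB} and by Ward \cite{Ward}, who showed that $O(\log p)$ of them suffice to choose among $p$ candidate reconstructions. This is the closest work to Theorem~\ref{thm:valid}. Applied to our problem it needs few measurements, but it must first compute a candidate for every point of the grid. Lopes \cite{Lopes} uses additional random measurements to estimate the ratio $\|x\|_{\ell^1}^2/\|x\|_{\ell^2}^2$, which does not determine how many entries are needed for a given accuracy.

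The idea of choosing one threshold per wavelet level by minimizing a risk estimate goes back to Donoho and Johnstone \cite{DJ}. It has been used inside approximate message passing \cite{MMB,MHMT}, where it relies on a Gaussian model for the error of the gradient step. In our setting that error is arbitrary, subject only to the RIPL. Our preference for the sparsest nearly optimal truncation is in the spirit of the one-standard-error rule \cite{CART}.

Sparse approximation is NP-hard for general matrices \cite{Nat}. Our hard instances satisfy a strong RIPL, and they become easy once $r$ integers are revealed. The reduction uses the grouping of Boolean variables familiar from \cite{LMS}, together with the results of \cite{IPZ,CIKP}.

\subsection{Outline}

Section~\ref{sec:prelim} recalls the theory for known local sparsities, and Section~\ref{sec:algs} defines two algorithms that do without them. The main results are stated and discussed in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:open} lists open problems.

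\subsection{Notation}

We write $\|\cdot\|$ for the $\ell^2$-norm and $P_\Delta$ for the coordinate projection onto an index set $\Delta$. The operator $H_t$ keeps the $t$ entries of largest modulus and sets the others to zero. Ties are broken by index, so the retained sets are nested in $t$. If $t$ is at least the dimension, $H_t$ is the identity. Inequalities between vectors are componentwise, and $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$. Throughout, $N\ge2$.

\section{Preliminaries: Known local sparsities}\label{sec:prelim}

Fix levels $\bM=(M_1,\ldots,M_r)$ with $0=M_0<M_1<\cdots<M_r=N$. For $z\in\C^N$, let $z_{[k]}$ be the subvector indexed by $\{M_{k-1}+1,\ldots,M_k\}$.

\begin{definition}
Let $\bt$ be a vector of $r$ nonnegative integers. The set $\Sigma_{\bt,\bM}$ consists of the $z\in\C^N$ with $|\supp(z_{[k]})|\le t_k$ for all $k$, and $D_{\bt,\bM}$ is the family of their supports. The constant $\delta_{\bt,\bM}$ of a matrix $A\in\C^{m\times N}$ is the least $\delta\ge0$ for which
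\[
\bigl|\|Az\|^2-\|z\|^2\bigr|\le\delta\|z\|^2,\qquad z\in\Sigma_{\bt,\bM}.
\]
\end{definition}

The operator $H_{\bt,\bM}$ applies $H_{t_k}$ in level $k$, and $L_{\bt,\bM}(z)$ is the index set that it retains. By \textit{local sparsities} we mean a vector $\bs$ of integers with $1\le s_k\le M_k-M_{k-1}$. Given positive level weights $w^{(1)},\ldots,w^{(r)}$, we follow \cite{ABK} and put
\[
\|z\|_{\ell^1_w}=\sum_kw^{(k)}\|z_{[k]}\|_{\ell^1},\qquad
\zeta=\sum_k(w^{(k)})^2s_k,\qquad \xi=\min_k(w^{(k)})^2s_k,
\]
and $\sigma_{\bs,\bM}(x)_{\ell^1_w}=\|x-H_{\bs,\bM}(x)\|_{\ell^1_w}$. For measurements $y=Ax+e$, our benchmark is
\[
\cE_{\bs,w}=\frac{\sigma_{\bs,\bM}(x)_{\ell^1_w}}{\sqrt\xi}+\|e\|.
\]

IHTL with parameter $\bt$ starts from $x^{(0)}=0$ and iterates $x^{(n+1)}=H_{\bt,\bM}(x^{(n)}+A^*(y-Ax^{(n)}))$.

\begin{theorem}[{\cite[Theorem 5.1]{ABK}}]\label{thm:ABK}
If $\rho=\sqrt3\,\delta_{6\bs,\bM}<1$, then IHTL with parameter $2\bs$ satisfies
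\[
\|x-x^{(n)}\|_{\ell^1_w}\le\sqrt\zeta\,\bigl(C\cE_{\bs,w}+2\rho^n\|x\|\bigr),\qquad
\|x-x^{(n)}\|\le C\cE_{\bs,w}+\rho^n\|x\|,
\]
where $C$ depends only on $\rho$.
\end{theorem}

We shall use three estimates from its proof.

\begin{lemma}[{\cite[Lemmas 7.1 and 7.2, and the proof of Theorem 7.4]{ABK}}]\label{lem:ABK}
Let $\Delta\in D_{\bt,\bM}$.
\begin{enumerate}
\item[(i)] $\|P_\Delta(I-A^*A)v\|\le\delta_{\bt+\bt',\bM}\|v\|$ for all $v\in\Sigma_{\bt',\bM}$.
\item[(ii)] $\|P_\Delta A^*e\|\le\sqrt{1+\delta_{\bt,\bM}}\,\|e\|$ for all $e\in\C^m$.
\item[(iii)] If $\delta_{3\bt,\bM}\le1$, $\bar x,z\in\Sigma_{\bt,\bM}$ and $y=A\bar x+e'$, then
\[
\|H_{\bt,\bM}(z+A^*(y-Az))-\bar x\|\le\sqrt3\,\delta_{3\bt,\bM}\|z-\bar x\|+3\|e'\|.
\]
\end{enumerate}
\end{lemma}

\section{Algorithm definitions}\label{sec:algs}

Both algorithms keep the gradient step of IHTL and change only the number of entries retained in each level.

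The first has access to \textit{validation blocks}
\[
\tilde y_n=B_nx+\tilde e_n\in\C^q,\qquad n=0,1,2,\ldots
\]
The matrices $B_n\in\mathbb{R}^{q\times N}$ have independent normal entries with mean zero and variance $1/q$. The quantities $A$, $x$, $e$ and $\tilde e_n$ are arbitrary, but are fixed before the $B_n$ are drawn. A gradient step with $B_n$ gives a very noisy copy $\tilde u$ of $x$. We use it only to decide where to truncate the gradient step with $A$.

\begin{tcolorbox}
Function $\hat x=\mathrm{VIHTL}(A,y,\bM,(B_n,\tilde y_n)_{n<\bar n})$\\
\textbf{Inputs:} $A\in\C^{m\times N}$, $y\in\C^m$, levels $\bM$, and $\bar n$ validation blocks\\
\textbf{Initialization:} $x^{(0)}=0$, unless stated otherwise\\
\textbf{Iterate:} For $n=0,\ldots,\bar n-1$, set
\begin{align*}
u&=x^{(n)}+A^*(y-Ax^{(n)}),\qquad \tilde u=x^{(n)}+B_n^*(\tilde y_n-B_nx^{(n)}),\\
\eta&=\|\tilde y_n-B_nx^{(n)}\|/(100\sqrt r),\qquad F_k(t)=\|\tilde u_{[k]}-H_t(u_{[k]})\|^2,\\
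t_k&=\min\{t\ge0: F_k(t)\le\min F_k+2\eta^2\},\qquad k=1,\ldots,r,\\
x^{(n+1)}&=H_{\bt,\bM}(u).
\end{align*}
\textbf{Output:} $\hat x=x^{(\bar n)}$
\end{tcolorbox}

After sorting $u_{[k]}$, all values of $F_k$ are obtained from one running sum. An iteration therefore costs $O(qN+N\log N)$ operations more than an iteration of IHTL.

The second algorithm, \textit{Branching IHTL} (BIHTL), has no additional measurements and returns a list. It guesses how much energy should be added to each level, in units tied to the current error. The number of such guesses does not depend on $N$.

\begin{tcolorbox}
Function $\cL=\mathrm{BIHTL}(A,y,\bM,\gamma,\bar n)$\\
\textbf{Inputs:} $A\in\C^{m\times N}$, $y\in\C^m$, levels $\bM$, $\gamma\in(0,1/5]$, depth $\bar n$\\
\textbf{Initialization:} $\cL_0=\{0\}$ and $R_n=4(1-\gamma)^n\|y\|$\\
\textbf{Iterate:} For $n=0,\ldots,\bar n-1$, every $z\in\cL_n$, and all integers $a_1,\ldots,a_r\ge0$ with $\sum_ka_k\le9r/\gamma^2$, set
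\begin{align*}
u&=z+A^*(y-Az),\qquad p_k=|\supp(z_{[k]})|,\\
t_k&=\min\{t\ge p_k:\|H_t(u_{[k]})-H_{p_k}(u_{[k]})\|^2\ge a_k\gamma^2R_n^2/r\}.
\end{align*}
If all the $t_k$ exist, put $H_{\bt,\bM}(u)$ in $\cL_{n+1}$.\\
\textbf{Output:} $\cL=\cL_0\cup\cdots\cup\cL_{\bar n}$
\end{tcolorbox}

\section{Main results}\label{sec:main}

We begin with recovery from validation blocks. Write $\tilde\cE_{\bs,w}=\cE_{\bs,w}+\max_n\|\tilde e_n\|$.

\begin{theorem}\label{thm:valid}
There is an absolute constant $C$ with the following property. Let $A\in\C^{m\times N}$, $x\in\C^N$, $y=Ax+e$, $0<\alpha<1$ and
\[
q\ge Cr\log(N\bar n/\alpha).
\]
With probability at least $1-\alpha$, the iterates of VIHTL satisfy
\begin{align*}
\|x-x^{(n)}\|_{\ell^1_w}&\le2\sqrt\zeta\,\bigl(C\tilde\cE_{\bs,w}+2(4/5)^n\|x\|\bigr),\\
\|x-x^{(n)}\|&\le C\tilde\cE_{\bs,w}+2(4/5)^n\|x\|,
\end{align*}
simultaneously for all $n\le\bar n$, all level weights $w$, and all local sparsities $\bs$ with $\delta_{8\bs,\bM}\le1/20$.
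\end{theorem}

VIHTL uses a new block in every iteration. Alternating it with IHTL bounds the number of blocks independently of the accuracy and of the dynamic range of $x$.

\begin{theorem}\label{thm:budget}
Let $q\ge Cr\log(N/\alpha)$, with $C$ a large absolute constant. There is an algorithm that takes $A$, $y$, $\bM$, an integer $n$ and $O(r\log^2N)$ validation blocks, and performs a number of operations polynomial in $m$, $N$, $q$ and $n$. With probability at least $1-\alpha$, its output satisfies
\[
\|x-\hat x\|\lesssim\tilde\cE_{\bs,w}+2^{-n}\|x\|
\]
for all $w$ and all $\bs$ with $\delta_{8\bs,\bM}\le1/20$.
\end{theorem}

Without validation, several signals may be consistent with the data, so we allow the decoder to return a list. The next result is deterministic, and it holds in the whole range of Theorem~\ref{thm:ABK}.

\begin{theorem}\label{thm:list}
For every $0<\delta<1/\sqrt3$ there are a constant $C_\delta$ and an algorithm that, given $A$, $y$, $\bM$ and $0<\varepsilon\le1/2$, returns a list $\cL$ of at most
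\[
\Lambda=\min\{1/\varepsilon,\log_2(2N)\}^{C_\delta r}
\]
vectors in $\Lambda\cdot\mathrm{poly}(m,N,\log(1/\varepsilon))$ operations. Whenever $y=Ax+e$ and $\delta_{6\bs,\bM}\le\delta$, we have, for all $w$,
\[
\min_{\hat x\in\cL}\|x-\hat x\|\le C_\delta\,\cE_{\bs,w}+\varepsilon\|x\|.
\]
\end{theorem}

We state the lower bounds for \textit{wavelet levels}, meaning $M_k=2^k$ and $N=2^r$. They hold under a much stronger hypothesis than those above. Call $x$ \textit{strongly admissible} for $A$ if there are local sparsities $\bs$ such that
\begin{equation}\label{eq:strong}
x\in\Sigma_{\bs,\bM}\quad\text{and}\quad\delta_{K\bs,\bM}\le1/K,\qquad\text{where }K=4^{\lceil\sqrt r\rceil}.
\end{equation}
Note that $K$ grows faster than any power of $\log N$. An \textit{$\varepsilon$-approximation} of $x$ is a vector at distance at most $\varepsilon\|x\|$ from $x$.

\begin{theorem}\label{thm:listlower}
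Consider wavelet levels with $r$ larger than an absolute constant, and let $0<\varepsilon\le1/36$. There are a real matrix $A$ with at most $\sqrt N$ rows and a vector $y$ with the following property. Any list that contains an $\varepsilon$-approximation of every strongly admissible solution of $Az=y$ has at least $\min\{1/\varepsilon,\log_2N\}^{r/30}$ elements.
\end{theorem}

The difficulty persists when there is no ambiguity. The \textit{randomized exponential time hypothesis} (rETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$. Call a pair $(A,y)$ \textit{unambiguous} if exactly one solution $x$ of $Az=y$ belongs to some $\Sigma_{\bt,\bM}$ with $\delta_{\bt,\bM}\le9/10$, and this solution is strongly admissible.

\begin{theorem}\label{thm:hard}
Assume rETH. There is $c>0$ such that the following holds for wavelet levels, both for every fixed $0<\varepsilon\le2^{-1/c}$ and for $\varepsilon=1/\log_2N$. No randomized algorithm with running time
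\[
O\bigl(N^{c\log_2(1/\varepsilon)}\bigr)
\]
returns, for every unambiguous pair and with probability at least $2/3$, a list containing an $\varepsilon$-approximation of $x$. This remains true for inputs with $m\le\sqrt N$ and rational entries of $O(\log N)$ bits.
\end{theorem}

Finally, the factor $r$ in the number of validation measurements cannot be avoided, whatever their distribution and whatever the running time.

\begin{proposition}\label{prop:rows}
For wavelet levels with $r$ large, there is a matrix $A$ with the following property. Let $B\in\C^{Q\times N}$ be a random matrix with $\mathbb{E}\|Bz\|^2\le\|z\|^2$ for all $z$, and let $\beta>0$. Suppose that, for every strongly admissible $x$ and every fixed $\tilde e$ with $\|\tilde e\|\le\beta\|x\|$, a decoder finds a $(1/36)$-approximation of $x$ from $(A,Ax,B,Bx+\tilde e)$ with probability at least $3/4$. Then $Q\gtrsim r/\log(1+2/\beta)$.
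\end{proposition}

\subsection{Discussion}

Consider wavelet levels, noiseless data, an unambiguous pair and accuracy $\varepsilon=1/\log_2N$. If $\bs$ is known, $O(\log\log N)$ iterations of IHTL solve the problem. If it is unknown, Theorems~\ref{thm:list} and \ref{thm:hard} show that, under rETH, the complexity of producing a list is $N^{\Theta(\log\log N)}$. If it is unknown but $O(\log^2N\log\log N)$ Gaussian measurements are added, then $O(\log\log N)$ iterations suffice again. The number of added measurements does not depend on $\bs$, and for a signal with many nonzero entries it is far too small for recovery from those measurements alone.

Condition \eqref{eq:strong} also implies the condition $\delta_{2\bs,\bM}<1/(\sqrt{2r}+1)$ under which basis pursuit with weights $1/\sqrt{s_k}$ is exact \cite[Theorem 5.3]{ABK}. Thus good weights exist for all our hard instances. Under rETH, no polynomial-time reweighting scheme always finds them from $A$ and $y$.

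The results have three limitations. First, Theorem~\ref{thm:valid} holds with high probability for each signal, whereas Theorem~\ref{thm:ABK} is uniform. This is unavoidable, since a uniform guarantee can require order $N$ additional measurements (Remark~\ref{rem:uniform}). Second, the constant $1/20$ is smaller than $1/\sqrt3$. We have not optimized the constants, and we make no claims about numerical performance. Third, the local sparsities in our lower bounds oscillate from level to level. If the densities $s_k/(M_k-M_{k-1})$ are known to decrease with $k$, then rounding them to powers of two leaves only $N^{O(1)}$ possibilities for wavelet levels, and the grid search takes polynomially many runs. VIHTL replaces these by a single run.

\section{Proofs}\label{sec:proofs}

\subsection{Outline}

The main difficulty in Theorem~\ref{thm:valid} is that VIHTL may retain far more than $s_k$ entries in level $k$. The RIPL then does not apply to the iterates, and validation measures only their $\ell^2$-error, which $A$ may amplify. Lemma~\ref{lem:trunc} resolves this by showing that the truncation rule also controls the $\ell^1$-norm of the surplus entries. The iteration then contracts in the norm
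\begin{equation}\label{eq:norm}
\|v\|_{\bs}=\|v\|+\Biggl(\sum_{k=1}^r\frac{\|v_{[k]}\|_{\ell^1}^2}{2s_k}\Biggr)^{1/2},
\end{equation}
although the algorithm does not know $\bs$. For BIHTL we show instead that one branch never retains too many entries. All the lower bounds come from one construction, in which each of $\lfloor r/4\rfloor$ pairs of levels can trade sparsity in one level for sparsity in the other.

\subsection{Preliminary lemmas}

In \eqref{eq:norm}, Lemma~\ref{lem:dense} and Theorem~\ref{thm:contract}, $\bs$ may be any vector of positive integers.

\begin{lemma}\label{lem:dense}
For all $v\in\C^N$ and $\Delta\in D_{2\bs,\bM}$,
\[
\|P_\Delta(I-A^*A)v\|\le\delta_{4\bs,\bM}\|v\|_{\bs},\qquad\|Av\|\le\sqrt{1+\delta_{2\bs,\bM}}\,\|v\|_{\bs}.
\]
\end{lemma}

\begin{proof}
Write $v_{[k]}=\sum_jv_{k,j}$, where $v_{k,1}$ contains the $2s_k$ largest entries, $v_{k,2}$ the next $2s_k$, and so on. Since $\|v_{k,j+1}\|\le\|v_{k,j}\|_{\ell^1}/\sqrt{2s_k}$, we have
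\[
a_k:=\sum_j\|v_{k,j}\|\le\|v_{[k]}\|+\|v_{[k]}\|_{\ell^1}/\sqrt{2s_k}.
\]
Let $Z$ be a random vector such that $Z_{[k]}=a_kv_{k,j}/\|v_{k,j}\|$ with probability $\|v_{k,j}\|/a_k$, and $Z_{[k]}=0$ if $a_k=0$. Then $\mathbb{E}Z=v$, $Z\in\Sigma_{2\bs,\bM}$ and $\|Z\|=(\sum_ka_k^2)^{1/2}\le\|v\|_{\bs}$. Apply Lemma~\ref{lem:ABK}(i) and the definition of $\delta_{2\bs,\bM}$ to $Z$, and use Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:tail}
If $\bt\ge\frac43\bs$, then $\|x-H_{\bt,\bM}(x)\|_{\bs}\le3\sigma_{\bs,\bM}(x)_{\ell^1_w}/\sqrt\xi$.
\end{lemma}

\begin{proof}
Let $\sigma_k=\|x_{[k]}-H_{s_k}(x_{[k]})\|_{\ell^1}$. The vector $x_{[k]}-H_{t_k}(x_{[k]})$ has $\ell^1$-norm at most $\sigma_k$, and its entries have modulus at most $\sigma_k/(t_k-s_k)\le3\sigma_k/s_k$. Its squared $\ell^2$-norm is therefore at most $3\sigma_k^2/s_k$. Hence the left-hand side is at most $(\sqrt3+1/\sqrt2)(\sum_k\sigma_k^2/s_k)^{1/2}$, and
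$(\sum_k\sigma_k^2/s_k)^{1/2}\le\sum_kw^{(k)}\sigma_k/\sqrt\xi$.
\end{proof}

The key lemma concerns a single level and makes no sparsity assumption.

\begin{lemma}\label{lem:trunc}
Let $x,u,\tilde u\in\C^d$ and $\eta\ge0$. Suppose that
\begin{equation}\label{eq:accurate}
|\langle\tilde u-x,H_{t'}(u)-H_t(u)\rangle|\le\eta\,\|H_{t'}(u)-H_t(u)\|\qquad\text{for all }t,t'.
\end{equation}
Put $F(t)=\|\tilde u-H_t(u)\|^2$, and let $\hat t$ be the least $t$ with $F(t)\le\min F+2\eta^2$. Then, for every integer $s\ge0$:
\begin{enumerate}
\item[(i)] $\|x-H_{\hat t}(u)\|\le\|x-H_s(u)\|+3\eta$;
\item[(ii)] if $\hat t>s$, then $\|x-H_{\hat t}(u)\|_{\ell^1}\le5\|x-H_s(u)\|_{\ell^1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the squares gives
\begin{equation}\label{eq:identity}
F(t')-F(t)=\|x-H_{t'}(u)\|^2-\|x-H_t(u)\|^2-2\re\langle\tilde u-x,H_{t'}(u)-H_t(u)\rangle.
\end{equation}
Let $a=\|x-H_{\hat t}(u)\|$ and $b=\|x-H_s(u)\|$. As $F(\hat t)-F(s)\le2\eta^2$, equations \eqref{eq:accurate} and \eqref{eq:identity} yield $a^2-b^2\le2\eta^2+2\eta(a+b)$. Thus $(a-\eta)^2\le b^2+2b\eta+3\eta^2\le(b+2\eta)^2$, which proves (i).

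For (ii), relabel the coordinates so that $H_t$ retains the first $t$ entries of $u$. Let $t^*$ minimize $F$, so that $t^*\ge\hat t$. Fix $t$ with $s\le t<\hat t$, and put $g=H_{t^*}(u)-H_t(u)$. By the minimality of $\hat t$ we have $F(t^*)-F(t)<-2\eta^2$. Since $g$ and $H_t(u)$ have disjoint supports, \eqref{eq:accurate} and \eqref{eq:identity} give
\[
\|g\|^2-2\re\langle x,g\rangle<2\eta\|g\|-2\eta^2\le\tfrac12\|g\|^2.
\]
Consequently,
\begin{equation}\label{eq:tails}
\sum_{t<j\le t^*}|u_j|^2<4\sum_{t<j\le t^*}|x_j||u_j|,\qquad s\le t<\hat t.
\end{equation}
The case $t=\hat t-1$ shows that $u_{\hat t}\ne0$. Define $\phi_s=0$ and $\phi_j=1/\max\{|u_j|,|u_{\hat t}|\}$ for $j>s$. This sequence is nondecreasing, and it is constant for $j\ge\hat t$. Multiply \eqref{eq:tails} by $\phi_{t+1}-\phi_t$ and sum over $s\le t<\hat t$. The multipliers of the $j$th term add up to $\phi_j$, so
\[
\sum_{s<j\le\hat t}|u_j|\le\sum_{s<j\le t^*}\phi_j|u_j|^2\le4\sum_{s<j\le t^*}\phi_j|u_j||x_j|\le4\sum_{j>s}|x_j|.
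\]
The left-hand side is $\|H_{\hat t}(u)-H_s(u)\|_{\ell^1}$, and the right-hand side is at most $4\|x-H_s(u)\|_{\ell^1}$. The triangle inequality gives (ii).
\end{proof}

\begin{lemma}\label{lem:gauss}
Fix $x,z,u\in\C^N$ and $\tilde e\in\C^q$, and let $B$ be a Gaussian matrix as in Section~\ref{sec:algs}. Put
\[
\varrho=B(x-z)+\tilde e,\qquad\tilde u=z+B^*\varrho,\qquad\eta=\frac{\|\varrho\|}{100\sqrt r},\qquad\nu=\bigl(\|x-z\|^2+\|\tilde e\|^2\bigr)^{1/2}.
\]
There are absolute constants $C,c>0$ such that, with probability at least $1-CN^2\exp(-cq/r)$, we have $0.99\,\nu\le\|\varrho\|\le1.01\,\nu$, and \eqref{eq:accurate} holds for $(x_{[k]},u_{[k]},\tilde u_{[k]})$ for every $k$.
\end{lemma}

\begin{proof}
Let $v=x-z$ and $\theta=1/(200\sqrt r)$. For a fixed $g\in\C^N$, the bounds
\begin{equation}\label{eq:conc}
|\langle Bv,Bg\rangle-\langle v,g\rangle|\le\theta\|v\|\|g\|,\qquad|\langle\tilde e,Bg\rangle|\le\theta\|\tilde e\|\|g\|
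\end{equation}
fail with probability at most $C\exp(-cq\theta^2)$. For the first, use polarization and separate real and imaginary parts in the inequality
$\mathbb{P}(|\|Bh\|^2-\|h\|^2|>t\|h\|^2)\le2\exp(-cqt^2)$, valid for $h\in\mathbb{R}^N$ and $0<t<1$ \cite[Lemma 9.8]{FR}. For the second, the real and imaginary parts of $\langle\tilde e,Bg\rangle$ are centered normal variables with variance at most $\|\tilde e\|^2\|g\|^2/q$.

Take a union bound over $g=v$ and the at most $4N^2$ vectors $H_{t'}(u_{[k]})-H_t(u_{[k]})$, extended by zero. The case $g=v$ gives $|\|\varrho\|^2-\nu^2|\le2\theta\nu^2\le\nu^2/100$, which implies the first claim. For the other vectors,
\[
|\langle\tilde u-x,g\rangle|=|\langle\varrho,Bg\rangle-\langle v,g\rangle|\le\sqrt2\,\theta\nu\|g\|\le2\theta\|\varrho\|\|g\|=\eta\|g\|.\qedhere
\]
\end{proof}

\subsection{Proving Theorem~\ref{thm:valid} on VIHTL}

Call step $n$ of VIHTL \textit{good} if the conclusions of Lemma~\ref{lem:gauss} hold with $z=x^{(n)}$, $B=B_n$, $\tilde e=\tilde e_n$ and the vector $u$ of that step. This notion does not involve $\bs$ or $w$.

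\begin{theorem}\label{thm:contract}
Suppose that $\delta_{4\bs,\bM}\le1/20$. If VIHTL is started from any $x^{(0)}$ and its first $n$ steps are good, then
\[
\|x-x^{(n)}\|_{\bs}\le(4/5)^n\|x-x^{(0)}\|_{\bs}+90\|x-H_{\bs,\bM}(x)\|_{\bs}+65\|e\|+\max_j\|\tilde e_j\|.
\]
\end{theorem}

\begin{proof}
Consider a good step $j$. Put
\[
v=x-x^{(j)},\quad v^+=x-x^{(j+1)},\quad\bar x=H_{\bs,\bM}(x),\quad\chi=x-\bar x,\quad\bar u=H_{\bs,\bM}(u),
\]
and $\Delta=L_{\bs,\bM}(x)\cup L_{\bs,\bM}(u)\in D_{2\bs,\bM}$. The vector $\bar u$ is a closest point of $\Sigma_{\bs,\bM}$ to $P_\Delta u$. Hence
\[
\|\bar u-\bar x\|\le2\|P_\Delta u-\bar x\|\le2\|P_\Delta(u-x)\|+2\|\chi\|.
\]
Since $u-x=-(I-A^*A)v+A^*e$, Lemmas~\ref{lem:dense} and \ref{lem:ABK}(ii) give
\begin{equation}\label{eq:oracle}
\|x-\bar u\|\le\tfrac1{10}\|v\|_{\bs}+2\sqrt{1.05}\,\|e\|+3\|\chi\|.
\end{equation}

Let $\beta_k=\|(x-\bar u)_{[k]}\|+3\eta$. We claim that
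\begin{equation}\label{eq:level}
\|v^+_{[k]}\|\le\beta_k,\qquad\|v^+_{[k]}\|_{\ell^1}\le5\sqrt{2s_k}\,\beta_k+5\|\chi_{[k]}\|_{\ell^1}.
\end{equation}
The first bound is Lemma~\ref{lem:trunc}(i). For the second, suppose that a vector $z$ vanishes outside $\Delta$ in level $k$. Splitting that level along $\Delta$ gives
\[
\|(x-z)_{[k]}\|_{\ell^1}\le\sqrt{2s_k}\,\|(x-z)_{[k]}\|+\|\chi_{[k]}\|_{\ell^1}.
\]
If $t_k\le s_k$, apply this to $z=x^{(j+1)}$. If $t_k>s_k$, apply it to $z=\bar u$ and use Lemma~\ref{lem:trunc}(ii). This proves \eqref{eq:level}.

By \eqref{eq:level} and Minkowski's inequality,
\[
\|v^+\|_{\bs}\le6\|x-\bar u\|+18\sqrt r\,\eta+5\bigl(\|\chi\|_{\bs}-\|\chi\|\bigr).
\]
As the step is good, $18\sqrt r\,\eta\le0.18\cdot1.01\,(\|v\|+\|\tilde e_j\|)\le\frac15(\|v\|_{\bs}+\|\tilde e_j\|)$. Inserting \eqref{eq:oracle}, we obtain
\[
\|v^+\|_{\bs}\le\tfrac45\|v\|_{\bs}+18\|\chi\|_{\bs}+13\|e\|+\tfrac15\|\tilde e_j\|.
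\]
The result follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
In step $n$, the vectors $x^{(n)}$ and $u$ are independent of $B_n$. Apply Lemma~\ref{lem:gauss} conditionally on the earlier blocks. By a union bound, all $\bar n$ steps are good with probability at least $1-\alpha$.

On this event, take any $\bs$ with $\delta_{8\bs,\bM}\le1/20$, and let $\chi=x-H_{2\bs,\bM}(x)$. Lemma~\ref{lem:tail} gives $\|\chi\|_{2\bs}\le\|\chi\|_{\bs}\le3\cE_{\bs,w}$. Moreover, $\|x\|_{2\bs}\le2\|x\|+\|\chi\|_{2\bs}$. Theorem~\ref{thm:contract}, applied with $2\bs$, now yields
\[
\|x-x^{(n)}\|_{2\bs}\le C\tilde\cE_{\bs,w}+2(4/5)^n\|x\|.
\]
Finally, $\|v\|\le\|v\|_{2\bs}$ for every $v$, and the Cauchy--Schwarz inequality gives $\|v\|_{\ell^1_w}\le2\sqrt\zeta\,\|v\|_{2\bs}$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:budget} on a fixed validation budget}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
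Let $n_0$ be the least integer with $(4/5)^{n_0}\le(1000N^2)^{-1}$. Start with $\bt=(1,\ldots,1)$ and repeat the following round.
\begin{enumerate}
\item Run $n$ iterations of IHTL with parameter $\bt$, obtaining $z$.
\item Starting from $z$, run $n_0$ steps of VIHTL with unused blocks, obtaining $z'$.
\item With one more unused block $(B,\tilde y)$, compute $R=\|\tilde y-Bz'\|$.
\item Let $c_k$ be the number of entries of $z'_{[k]}$ with modulus greater than $3R$. Double each $t_k$ for which $c_k>t_k$. If there is none, stop.
\end{enumerate}
The output is the $z'$ of a round with the smallest $R$.

A value $t_k$ is doubled only when $t_k<N$. There are thus at most $r\lceil\log_2N\rceil+1$ rounds, and they use $O(r\log^2N)$ blocks. With probability at least $1-\alpha$, the conclusions of Lemma~\ref{lem:gauss} hold for every block used. Assume this, fix $\bs$ and $w$ as in the statement, and write $\tilde\cE=\tilde\cE_{\bs,w}$. In every round,
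\begin{equation}\label{eq:R}
\|x-z'\|\le\tfrac32R,\qquad R\le\tfrac32\bigl(\|x-z'\|+\tilde\cE\bigr).
\end{equation}
It therefore suffices to find one round in which $\|x-z'\|\lesssim\tilde\cE+2^{-n}\|x\|$. We take the last round that begins with $\bt\le4\bs$.

Suppose first that this round is followed by another. Then $c_k>t_k>2s_k$ for some $k$, so one of the counted indices $j$ lies outside $L_{2\bs,\bM}(x)$. By \eqref{eq:R}, $|x_j|>\frac32R\ge\|x-z'\|$. By Lemma~\ref{lem:tail}, $|x_j|\le3\tilde\cE$, as required.

Suppose instead that the algorithm stops in this round, and let $\tau=\|x-H_{\bt,\bM}(x)\|$. In level $k$, all but at most $t_k$ entries of $x$ have modulus at most $5R$. Hence
\begin{equation}\label{eq:tau}
\tau\le5\sqrt N R\le8\sqrt N\bigl(\|x-z'\|+\tilde\cE\bigr).
\end{equation}
Splitting a vector of $\Sigma_{12\bs,\bM}$ into three disjointly supported vectors of $\Sigma_{4\bs,\bM}$ and using Lemma~\ref{lem:ABK}(i) shows that $\delta_{3\bt,\bM}\le3\delta_{8\bs,\bM}\le3/20$. The columns of $A$ have norm at most $\sqrt2$, so its operator norm is at most $\sqrt{2N}$. Iterating Lemma~\ref{lem:ABK}(iii) with $\bar x=H_{\bt,\bM}(x)$ gives
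\[
\|x-z\|\le2^{-n}\|x\|+10\sqrt N\tau+6\|e\|.
\]
Now apply Theorem~\ref{thm:contract} with $2\bs$, using $\|x-z\|_{2\bs}\le2\sqrt N\|x-z\|$ and Lemma~\ref{lem:tail}. We find
\[
\|x-z'\|\le2^{-n}\|x\|+\frac{\tau}{50N}+C\tilde\cE.
\]
By \eqref{eq:tau}, the middle term is at most $\frac12(\|x-z'\|+\tilde\cE)$. Rearranging completes the proof.
\end{proof}

\subsection{Proving Theorem~\ref{thm:list} on list decoding}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $\rho=\sqrt3\,\delta$. For $\frac43\bs\le\bt\le2\bs$, put $\bar x=H_{\bt,\bM}(x)$ and $e'=y-A\bar x$. Lemmas~\ref{lem:dense} and \ref{lem:tail} give $\|x-\bar x\|+\|e'\|\lesssim\cE_{\bs,w}$. It is thus enough to find, for one such $\bt$, an element of the list within $\varepsilon\|x\|+C_\delta\|e'\|$ of $\bar x$.

\textit{Case 1: $1/\varepsilon\ge\log_2(2N)$.} We use the grid search. Let $G$ consist of the numbers $2,3,4,6,8,12,\ldots$ of the form $2^j$ or $3\cdot2^j$ that lie in $[2,2N]$. For each $\bt\in G^r$, run IHTL until $\rho^n\le\varepsilon$. The list has at most $(2\log_2(2N))^r\le(\log_2(2N))^{2r}$ elements. Consecutive numbers in the sequence have ratio at most $3/2$, so some $\bt\in G^r$ satisfies $\frac43\bs\le\bt\le2\bs$. By Lemma~\ref{lem:ABK}(iii), its run ends within $\varepsilon\|x\|+3\|e'\|/(1-\rho)$ of $\bar x$.

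\textit{Case 2: $1/\varepsilon<\log_2(2N)$.} Fix a rational $\gamma$ with $0<\gamma\le(1-\rho)/5$, and run BIHTL with $\bar n=\lceil\gamma^{-1}\log(8/\varepsilon)\rceil$. Each vector has at most
\[
\binom{\lfloor9r/\gamma^2\rfloor+r}{r}\le2^{10r/\gamma^2}
\]
successors, so $|\cL|\le\varepsilon^{-C_\delta r}$. Take $\bar x=H_{2\bs,\bM}(x)$. The RIPL gives $\|\bar x\|\le2(\|y\|+\|e'\|)$. If $\|e'\|\ge\|y\|$, then $0\in\cL$ is within $4\|e'\|$ of $\bar x$. We may therefore assume that $R_0>0$ and $\|\bar x\|\le R_0$.

Suppose that $z\in\cL_n\cap\Sigma_{2\bs,\bM}$, $\|z-\bar x\|\le R_n$ and $\|e'\|\le\gamma R_n$. We claim that $z$ has a successor in $\Sigma_{2\bs,\bM}$ within $R_{n+1}$ of $\bar x$. Let $T=L_{2\bs,\bM}(u)$, let $T_k$ be its part in level $k$, and put
\[
g_k=\|H_{2s_k}(u_{[k]})-H_{p_k}(u_{[k]})\|^2.
\]
This is the sum of the $|T_k|-p_k$ smallest values of $|u_j|^2$ on $T_k$. At least that many indices of $T_k$ lie outside $\supp(z)$, and there $u_j=(u-z)_j$. By Lemma~\ref{lem:ABK}(ii),
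\[
\sum_kg_k\le\|P_T(u-z)\|^2\le2\|A(\bar x-z)+e'\|^2\le2(\sqrt2+\gamma)^2R_n^2\le9R_n^2.
\]
Hence the algorithm tries $a_k=\lfloor rg_k/(\gamma R_n)^2\rfloor$. For this choice, $t_k\le2s_k$ and
\[
\|H_{2s_k}(u_{[k]})-H_{t_k}(u_{[k]})\|^2\le g_k-a_k\gamma^2R_n^2/r\le\gamma^2R_n^2/r.
\]
The successor thus lies in $\Sigma_{2\bs,\bM}$ and within $\gamma R_n$ of $H_{2\bs,\bM}(u)$. By Lemma~\ref{lem:ABK}(iii), its distance to $\bar x$ is at most $(\rho+3\gamma+\gamma)R_n\le R_{n+1}$. This proves the claim.

Follow these successors from $0$. If $\|e'\|>\gamma R_n$ at some stage, the current vector is within $\|e'\|/\gamma$ of $\bar x$. Otherwise we reach depth $\bar n$, where the distance is at most $R_{\bar n}\le\varepsilon\|y\|/2\le\varepsilon\|x\|+\|e'\|$.
\end{proof}

On rational inputs, both procedures use rational arithmetic on numbers of polynomial length. The bound on the running time therefore also holds in bit operations, the model of Theorem~\ref{thm:hard}.

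\subsection{Proving the lower bounds}

Consider wavelet levels with $r$ large, and let $K$ be as in \eqref{eq:strong}. Put $p=\lfloor r/4\rfloor$ and $b=16K^3$, and let $L$ be an integer with $1\le L\le r^{1/3}$. Then $b$ is a power of $4$, and $b^L=2^{O(r^{5/6})}=N^{o(1)}$.

Arrange the last $2p$ levels in $p$ pairs. Each of these levels has at least $\sqrt N$ indices. For $l=1,\ldots,p$ and $j=1,\ldots,L$, choose pairwise disjoint sets $U_{l,j}$ in the first level of pair $l$ and $V_{l,j}$ in the second, with
\[
|U_{l,j}|=b^j,\qquad|V_{l,j}|=b^{L+1-j}.
\]
Let $u_{l,j}$ and $v_{l,j}$ be their indicator vectors, normalized in $\ell^2$, and let $\Omega$ be the union of all these sets. The matrix $A_0$ has three kinds of rows:
\begin{enumerate}
\item[(a)] on each set $U_{l,j}$ and $V_{l,j}$, the nonconstant rows of the orthonormal Walsh--Hadamard matrix of that size;
\item[(b)] the rows $(u_{l,j}+v_{l,j})^*$;
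\item[(c)] the rows of a matrix $\Phi$ acting on the coordinates in $\Omega^c$, whose classical restricted isometry constant of order $2rKb^L$ is at most $1/(2K)$.
\end{enumerate}
A normalized matrix of independent random signs with $O(K^2\cdot rKb^L\log N)$ rows is a valid $\Phi$ with probability at least $0.99$ \cite[Theorem 9.2]{FR}. We take its number of rows to be a power of $4$. Then $A_0$ has $N^{o(1)}$ rows and rational entries of $O(\log N)$ bits. By Parseval's identity,
\begin{equation}\label{eq:gram}
\|A_0z\|^2=\|P_\Omega z\|^2+2\re\sum_{l,j}\langle z,u_{l,j}\rangle\overline{\langle z,v_{l,j}\rangle}+\|\Phi P_{\Omega^c}z\|^2.
\end{equation}

Let $y_0$ equal $1$ in the rows of kind (b) and $0$ elsewhere. For $i\in\{0,\ldots,L\}^p$, define
\[
x^i=\sum_{l=1}^p\Biggl(\sum_{j\le i_l}u_{l,j}+\sum_{j>i_l}v_{l,j}\Biggr).
\]
Let $\bs^i$ equal $2b^{i_l}$ and $2b^{L-i_l}$ in the two levels of pair $l$, and $1$ in the unpaired levels. Then $A_0x^i=y_0$, $x^i\in\Sigma_{\bs^i,\bM}$ and $\|x^i\|=\sqrt{pL}$.

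\begin{lemma}\label{lem:stair}
The construction has the following properties.
\begin{enumerate}
\item[(i)] For every $i$, the matrix $A_0$ satisfies $\delta_{K\bs^i,\bM}\le1/(2K)$.
\item[(ii)] If $\Sigma_{\bt,\bM}\cap\ker A_0=\{0\}$, then every $z\in\Sigma_{\bt,\bM}$ with $A_0z=y_0$ is one of the $x^i$.
\item[(iii)] Let $\varepsilon\le\min\{1/2,1/L\}$. If $\|x^i-x^{i'}\|\le2\varepsilon\sqrt{pL}$, then $\|i-i'\|_{\ell^1}\le p$. For each $i$, at most $6^p$ vectors $i'$ satisfy the latter inequality.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z\in\Sigma_{K\bs^i,\bM}$. If $j>i_l$, the support of $z$ occupies at most a fraction $2K/b$ of $U_{l,j}$. If $j\le i_l$, it occupies at most that fraction of $V_{l,j}$. In both cases the Cauchy--Schwarz inequality gives
\[
2|\langle z,u_{l,j}\rangle\langle z,v_{l,j}\rangle|\le\sqrt{2K/b}\,\bigl(\|P_{U_{l,j}}z\|^2+\|P_{V_{l,j}}z\|^2\bigr).
\]
So the middle term of \eqref{eq:gram} has modulus at most $\|P_\Omega z\|^2/(2K)$. Since $z$ has at most $2rKb^L$ nonzero entries, the last term differs from $\|P_{\Omega^c}z\|^2$ by at most $\|P_{\Omega^c}z\|^2/(2K)$.

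(ii) The vector $P_{\Omega^c}z$ belongs to $\Sigma_{\bt,\bM}\cap\ker A_0$, so it vanishes. The rows of kinds (a) and (b) then force
\[
z=\sum_{l,j}\bigl(c_{l,j}u_{l,j}+(1-c_{l,j})v_{l,j}\bigr)
\]
for some scalars $c_{l,j}$. Suppose that $c_{l,j}\ne0$ and $c_{l,j'}\ne1$ for some $j'\le j$. The entries of $\bt$ for pair $l$ are then at least $|U_{l,j}|$ and $|V_{l,j'}|\ge|V_{l,j}|$, respectively. Thus the kernel vector $u_{l,j}-v_{l,j}$ lies in $\Sigma_{\bt,\bM}$, a contradiction. It follows that each sequence $(c_{l,j})_j$ consists of ones followed by zeros.

(iii) We have $\|x^i-x^{i'}\|^2=2\|i-i'\|_{\ell^1}$, so $\|i-i'\|_{\ell^1}\le2\varepsilon^2pL\le p$. The number of $d\in\mathbb{Z}^p$ with $\|d\|_{\ell^1}\le p$ is at most $\sum_{d\in\mathbb{Z}^p}2^{p-\|d\|_{\ell^1}}=6^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:listlower}]
Take $A=A_0$, $y=y_0$ and $L=\lfloor\min\{1/\varepsilon,r^{1/3}\}\rfloor$. For large $r$ we have $L\ge36$ and $p\ge r/5$. By Lemma~\ref{lem:stair}(i), all $(L+1)^p$ vectors $x^i$ are strongly admissible. By (iii), one vector is an $\varepsilon$-approximation of at most $6^p$ of them. The list therefore has length at least
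\[
\bigl((L+1)/6\bigr)^p\ge(L+1)^{p/2}\ge\min\{1/\varepsilon,r\}^{r/30}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textit{Step 1: a hard linear system.} We use two published results. If 3-SAT, restricted to formulas with at most one satisfying assignment, has randomized algorithms with running time $O(2^{\mu n})$ for every $\mu>0$, then rETH fails \cite{CIKP}. For every $\mu>0$, a 3-CNF formula in $n$ variables can be rewritten, in time $2^{\mu n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\mu n}$ 3-CNF formulas in the same variables, each with $O_\mu(n)$ clauses \cite{IPZ}. If the original formula has at most one satisfying assignment, so does each of these.

Replace a clause with literals $\lambda_1,\lambda_2,\lambda_3$, repeated if necessary, by the equation $\lambda_1+\lambda_2+\lambda_3=1+a+2a'$ in two new binary variables $a,a'$. This preserves the number of solutions. Hence rETH gives a constant $c_0>0$ with the following property. No randomized algorithm with running time $O(2^{c_0d})$ decides whether a system
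\begin{equation}\label{eq:system}
W\omega=h,\qquad\omega\in\{0,1\}^d,
\end{equation}
is solvable, even if it has at most $d$ equations, integer entries bounded by an absolute constant, and at most one solution.

\textit{Step 2: parameters.} For fixed $\varepsilon\le1/2$, let $\kappa=\lfloor\log_2(1/\varepsilon)\rfloor$. For $\varepsilon=1/\log_2N$, let $\kappa=\lfloor\frac14\log_2d\rfloor$. In both cases put $p=\lceil d/\kappa\rceil$, $r=4p$ and $L=2^\kappa-1$. For large $d$,
\begin{equation}\label{eq:params}
L\le\min\{1/\varepsilon,r^{1/3}\},\qquad r\log_2(1/\varepsilon)\le40d.
\end{equation}
Pad \eqref{eq:system} to $p\kappa$ variables, with equations that force the new ones to vanish.

\textit{Step 3: the instance.} Let $\bin(j)\in\{0,1\}^\kappa$ be the binary expansion of $j\in\{0,\ldots,L\}$. Define a linear map $T:\C^N\to\C^{p\kappa}$ by
\[
Tz=\Biggl(\sum_{j=1}^L\bigl(\bin(j)-\bin(j-1)\bigr)\langle z,u_{l,j}\rangle\Biggr)_{l=1}^p.
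\]
The sum telescopes for $z=x^i$, and $Tx^i=(\bin(i_l))_{l=1}^p$. Thus $i\mapsto Tx^i$ is a bijection onto $\{0,1\}^{p\kappa}$. Let $\lambda\le1$ be the largest power of two such that $\lambda WT$ has squared Frobenius norm at most $1/(2K)$, and set
\[
A=\begin{pmatrix}A_0\\ \lambda WT\end{pmatrix},\qquad y=\begin{pmatrix}y_0\\ \lambda h\end{pmatrix}.
\]
This instance has $N^{o(1)}$ rows and entries of $O(\log N)$ bits. It can be built in randomized time polynomial in $N$.

Assume that $\Phi$ is valid and that \eqref{eq:system} is solvable. Exactly one $x^i$ then satisfies $Ax^i=y$. It is strongly admissible by Lemma~\ref{lem:stair}(i), since the new rows change the isometry constants by at most $1/(2K)$. A nonzero $z\in\ker A_0$ has $\|Az\|^2\le\|z\|^2/(2K)<\|z\|^2/10$. So if $A$ satisfies $\delta_{\bt,\bM}\le9/10$, then $\Sigma_{\bt,\bM}\cap\ker A_0=\{0\}$. By Lemma~\ref{lem:stair}(ii), the pair $(A,y)$ is unambiguous.

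\textit{Step 4: decoding.} Suppose that an algorithm as in the statement exists. Run it on $(A,y)$, stopping it if it exceeds its time bound. For each vector $\hat x$ that it returns, find a closest $x^{i'}$; this is done separately in each pair of levels. Then test whether $Tx^{i''}$ solves \eqref{eq:system}, for each of the at most $6^p\le N$ vectors $i''$ with $\|i''-i'\|_{\ell^1}\le p$. If $\hat x$ is an $\varepsilon$-approximation of $x^i$, then $\|x^{i'}-x^i\|\le2\varepsilon\sqrt{pL}$, and Lemma~\ref{lem:stair}(iii) shows that $i$ is tested.

This procedure never accepts an unsolvable system. It accepts a solvable one with probability at least $0.99\cdot\frac23$, which can be increased by repetition. Since $c\log_2(1/\varepsilon)\ge1$ for large $N$, its running time is $O(N^{C_0c\log_2(1/\varepsilon)})$ for an absolute constant $C_0$. By \eqref{eq:params}, this is $O(2^{40C_0cd})$. Any $c<\min\{1,c_0/(40C_0)\}$ gives a contradiction with Step 1.
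\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rows}]
We use a volume argument. Take $A=A_0$ with $L=36$, and put $R=\sqrt{pL}$. Independently of $B$ and of each other, draw $x$ uniformly from the $x^i$ and $\tilde e$ uniformly from the ball of radius $\beta R$ in $\C^Q$. By the hypothesis and Markov's inequality, with probability at least $1/2$ the decoder succeeds and $\|Bx\|\le2R$.

Now condition on $B$ and on any randomness of the decoder. Since $Ax=y_0$, the output depends only on $\tilde y=Bx+\tilde e$. On the event above, $\|\tilde y\|\le(2+\beta)R$. Given $x$, the density of $\tilde y$ is at most the reciprocal of the volume of a ball of radius $\beta R$. By Lemma~\ref{lem:stair}(iii), each $\tilde y$ leads to success for at most $6^p$ of the $37^p$ signals. Integrating over $\tilde y$ gives
\[
\tfrac12\le(6/37)^p(1+2/\beta)^{2Q},
\]
and the claim follows by taking logarithms.
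\end{proof}

\begin{remark}\label{rem:uniform}
A simpler matrix shows that Theorem~\ref{thm:valid} cannot be made uniform in $x$. Take two levels of size $N/2$. Cut the first into sets $U_j$ and the second into sets $V_j$, all of size $4096$, and use only rows of kinds (a) and (b). The proof of Lemma~\ref{lem:stair}(i) gives $\delta_{8\bs,\bM}\le\sqrt{8/4096}<1/20$, both for $\bs=(N/2,1)$ and for $\bs=(1,N/2)$. If $B$ has fewer than $N/8192$ rows, then $B\sum_jc_j(u_j-v_j)=0$ for some $c\ne0$. The distinct signals $\sum_jc_ju_j$ and $\sum_jc_jv_j$ are sparse for these two choices of $\bs$, and they have the same measurements under both $A$ and $B$.
\end{remark}

\section{Open problems}\label{sec:open}

The optimal number of validation measurements for polynomial-time recovery is not known. For constant accuracy, Theorem~\ref{thm:valid} and Proposition~\ref{prop:rows} differ by a factor $\log N$. For arbitrary accuracy and constant failure probability, Theorem~\ref{thm:budget} uses $O(r^2\log^3N)$ measurements. It would be interesting to know whether a single block of $O(r\log N)$ rows can be reused in every iteration.

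Our validation rows are Gaussian. In Fourier imaging one would prefer to hold out some of the Fourier samples themselves. Theorem~\ref{thm:contract} is deterministic, so this amounts to finding a substitute for Lemma~\ref{lem:gauss} for multilevel random sampling.

Finally, our lower bounds concern worst-case matrices with the RIPL. They show that a general polynomial-time decoder needs some further property of $A$, or some further information about $x$. Which deterministic properties of $A$ suffice remains to be determined.

\end{document}
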